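\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bs}{\hat{\mathbf{s}}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\adj}{\mathrm{adj}\,}

\title{Unbiased and minimax kernel estimation of the condensed density in the complex exponentials approximation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condensed density $h$ of the generalized eigenvalues of a Hankel pencil, built from $n$ samples in complex Gaussian noise, is estimated from $R$ replications. The diffusion kernel estimator of Barone has an approximate mean integrated squared error of order $R^{-2/3}$. A closed form kernel and an explicit bandwidth are given here for which the bias is zero and the error is at most $C_n\|h\|^2/R$, for every signal and every noise level. Conditioning on the sample mean reduces the bound to $O(\log n)\|h\|^2/R$, as soon as $R$ exceeds a multiple of $\log n$. No estimator can guarantee less than $\|h\|^2/(12R)$, and the conditioned estimator attains the exact minimax constant as $R\to\infty$. The small noise shape of the peaks of $h$ is also determined. It is Gaussian only when the order of the pencil equals the number of exponentials.
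\end{abstract}

\section*{Introduction}

Several classical moment problems reduce to the complex exponentials approximation problem (CEAP). It asks for the order $p^*$, the distinct nodes $\xi_j\in\C$ and the nonzero weights $c_j\in\C$ of a signal
\begin{equation}\label{signal}
s_k=\sum_{j=1}^{p^*}c_j\xi_j^k,\qquad k=0,\dots,n-1,\qquad n=2p\ge 2p^*,
\end{equation}
of which only noisy copies are available. Random quantities are written in bold. We observe
$$\bd^{(r)}=s+\sigma\bep^{(r)},\qquad r=1,\dots,R,$$
where $\sigma>0$ is known. Here and below $\bep,\bep',\bep^{(r)}$ are independent vectors with density $\pi^{-n}e^{-|y|^2}$ on $\C^n$.

To $d\in\C^n$ we associate the Hankel matrices $U_0(d)=(d_{i+k})_{i,k=0}^{p-1}$ and $U_1(d)=(d_{i+k+1})_{i,k=0}^{p-1}$, and we put
$$M(z,d)=U_1(d)-zU_0(d),\qquad P(z,d)=\det M(z,d).$$
The roots of $P(\cdot,d)$ are the generalized eigenvalues of the pencil. For $d=s$ and $p=p^*$ they are the nodes. For data with mean $a\in\C^n$ and variance $t>0$, the condensed density $h(\cdot\,;a,t)$ is defined by
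\begin{equation}\label{cond}
\int_A h(z;a,t)\,dz=\frac1p\,\E\,\#\{z\in A:\ P(z,a+\sqrt t\,\bep)=0\},
\end{equation}
where $dz$ is the area element. The function to be estimated is $h_s=h(\cdot\,;s,\sigma^2)$, whose peaks are used to locate the nodes \cite{bar08,barjmva}. The mean integrated squared error of an estimator $\bT$ is $\MISE_s(\bT)=\E\|\bT-h_s\|^2$, where $\|\cdot\|$ is the norm of $L^2(\C)$.

In \cite{bar12} Barone adapted to this problem the diffusion estimator of Botev, Grotowski and Kroese \cite{botev}. He writes $h_s$ as an average of components $h^{(j)}$ and approximates each of them, for $\sigma\downarrow0$, by an expression $\sigma^{-2}G_je^{-\nu_j/\sigma^2}$ \cite[Th.~2.1]{bar12}. From this expression he obtains a diffusion operator $L$ and a kernel. His main result \cite[Th.~4.1]{bar12} is that, for a small bandwidth $t$, the error on each component is approximately
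\begin{equation}\label{old}
t^2\|L[h^{(j)}]\|^2+\frac{\E[G_j]}{2Rt}.
\end{equation}
The minimum of (\ref{old}) has order $R^{-2/3}$. No bound on the remainder is given, and the minimizing bandwidth depends on the unknown density. We know of no later improvement of this result.

We replace the approximate kernel by an exact one. With the bandwidth $\sigma^2(1-1/R)$ it gives an unbiased closed form estimator $\bk_R$. Its conditional expectation given the sample mean is denoted by $\bh_R$. We prove that, for \emph{all} $s\in\C^n$, $\sigma>0$ and $R\ge2$,
$$\MISE_s(\bk_R)\le\frac{(5n)^{14}}{R}\,\|h_s\|^2,\qquad
\MISE_s(\bh_R)\le\big((5n)^{52/R}-1\big)\|h_s\|^2 .$$
The second bound has order $\|h_s\|^2(\log n)/R$ when $R\ge52\log(5n)$. Conversely, every estimator has an error of at least $\|h_s\|^2/(12R)$ for some signal. For each $n$, the worst relative error of $\bh_R$ is asymptotically the smallest possible, constant included. We do not know whether the factor $\log n$ is necessary.

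Several ingredients are known. Unbiased estimation of a normal density from the sample mean goes back to Kolmogorov, see \cite{go}. Adding artificial noise to CEAP data was proposed in \cite{bar08}. Our kernel is obtained by integrating out one variable at a time. This is the idea of the conditional Monte Carlo density estimators of L'Ecuyer, Puchhammer and Ben Abdellah \cite{lec}, and we combine the different choices of the variable with weights, in the manner of \cite{vg}. In \cite{lec} the rate $1/R$ is proved for a known simulation model, under the assumption that the conditional density has a square integrable majorant.

In the CEAP the signal is unknown and such a majorant has to be found. The difficulty is to find one that is uniform. The peaks of $h_s$ blow up when $\sigma\downarrow0$, the nodes can be arbitrarily close, and for $p>p^*$ the noiseless pencil is singular. The main new step is Lemma \ref{key}, which bounds from below the sensitivity of every eigenvalue of every pencil near $s$ in terms of the single number $\|h_s\|$.

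Section 1 gives the exact kernel representation of the condensed density. Section 2 deduces its small noise limit for all $p\ge p^*$. Section 3 contains the diffusion equation and the uniform bounds on the kernel. The main theorems are in Section 4, and Section 5 explains how the estimators are computed. All proofs are collected in the Appendix.

\section{The kernel representation of the condensed density}

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. A polynomial in $x$ is identified with its vector of coefficients, and $\langle d,f\rangle=\sum_kd_kf_k$. For polynomials $f,g$ of degree less than $p$ we have
\begin{equation}\label{form}
f^TM(z,d)\,g=\langle d,(x-z)fg\rangle,\qquad |U_0(d)|,\ |U_1(d)|\le\sqrt p\,|d| .
\end{equation}
We call a pair $(z,d)$ \emph{regular} if $P(z,d)=0$ and $\nabla_dP(z,d)\ne0$, the derivatives being complex. For such a pair let
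$$W(z,d)=\frac{|\partial_zP(z,d)|^2}{|\nabla_dP(z,d)|^2}.$$
At a simple eigenvalue, $W^{-1/2}$ is the norm of the gradient of the eigenvalue with respect to the data.

\begin{lemma}\label{weight}
If $z$ is a simple root of $P(\cdot,d)$, then $(z,d)$ is regular. If $(z,d)$ is regular, the null space of $M(z,d)$ is spanned by a unit vector $w$, and
$$W(z,d)=\frac{|w^TU_0(d)w|^2}{|(x-z)w^2|^2}\le\frac{n^2\,|w^TU_0(d)w|^2}{(1+|z|)^2}\le n^3|d|^2 .$$
\end{lemma}

Let $\omega_1,\dots,\omega_n$ be the $n$-th roots of unity, and put
$$e_l=n^{-1/2}(1,\omega_l,\dots,\omega_l^{n-1})^T,\qquad v_l=(1,\omega_l,\dots,\omega_l^{p-1})^T .$$
The $e_l$ form an orthonormal basis of $\C^n$, and
\begin{equation}\label{rank1}
M(z,e_l)=n^{-1/2}(\omega_l-z)\,v_lv_l^T
\end{equation}
has rank at most one. Hence $P(z,d+\gamma e_l)=P(z,d)+\gamma P_l(z,d)$, where $P_l$ is the derivative of $P$ in the direction $e_l$. If $P_l(z,d)\ne0$, exactly one point of the line $d+\C e_l$ has the eigenvalue $z$, namely
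$$d^{[l]}=d-\frac{P(z,d)}{P_l(z,d)}\,e_l ,$$
and the pair $(z,d^{[l]})$ is regular. We define the kernel
\begin{equation}\label{kernel}
\Phi(z,d;a,t)=\frac1{\pi pt}\sum_{l:\,P_l(z,d)\ne0}W(z,d^{[l]})\,e^{-\nu_l/t},\qquad
\nu_l=|e_l^H(d^{[l]}-a)|^2 .
\end{equation}
Each term has the form $t^{-1}Ge^{-\nu/t}$ used in \cite{bar12}, but no approximation is involved.

\begin{lemma}\label{rep}
For all $a\in\C^n$ and $t>0$ the function
\begin{equation}\label{exact}
h(z;a,t)=\E\,\Phi(z,a+\sqrt t\,\bep;a,t)
\end{equation}
is a probability density and satisfies (\ref{cond}). Moreover, for all $d$,
\begin{equation}\label{crude}
\int_\C\Phi(z,d;a,t)\,dz\le n,\qquad \Phi(z,d;a,t)\le\frac{2n^3}{t}\big(|a|^2+|d-a|^2+t\big).
\end{equation}
In particular $h(z;a,t)\le2n^3(|a|^2/t+n+1)$, so that $0<\|h_s\|<\infty$.
\end{lemma}

From now on $h(z;a,t)$ is defined at every $z$ by (\ref{exact}).

\section{The small noise limit of the condensed density}

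Let $s$ be given by (\ref{signal}), put $m=p-p^*$, and fix $j\le p^*$. Let $\psi_1,\dots,\psi_{p^*}$ be the Lagrange polynomials of the nodes, so that $\deg\psi_i=p^*-1$ and $\psi_i(\xi_k)=\delta_{ik}$. For $y\in\C^n$ define
$$\eta_k=\langle y,(x-\xi_j)^{k+1}\psi_j^2\rangle\quad(0\le k\le2m),$$
$$D_0(y)=\det(\eta_{i+k})_{i,k=0}^m,\qquad D_1(y)=\det(\eta_{i+k})_{i,k=1}^m ,$$
an empty determinant being $1$. The shift $\theta$ in the next statement is needed in Section 4.

\begin{theorem}\label{small}
Let $\theta\in\C^n$. The random variable
$$\bZ_j=\frac{D_0(\theta+\bep)}{c_jD_1(\theta+\bep)}$$
has a density $f_j^\theta$ such that, for every $u\in\C$,
$$\lim_{\sigma\downarrow0}\ p\,\sigma^2h(\xi_j+\sigma u;\,s+\sigma\theta,\sigma^2)=f_j^\theta(u),$$
and the convergence is bounded. If $p=p^*$, then $\bZ_j$ is a circular Gaussian variable with mean $\langle\theta,b_j\rangle$ and variance $|b_j|^2$, where $b_j=(x-\xi_j)\psi_j^2/c_j$. If $p>p^*$, then
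$$\liminf_{X\to\infty}X^2\,\Prob(|\bZ_j|>X)>0,\qquad\text{and so}\qquad \E|\bZ_j|^2=\infty .$$
\end{theorem}

Suppose that $G$ is continuous and that $\nu\ge0$ is of class $C^2$ near $\xi_j$. At $z=\xi_j+\sigma u$ the function $Ge^{-\nu/\sigma^2}$ tends to a constant, possibly zero, times the exponential of a quadratic form in $u$. Therefore a Laplace approximation of the form given in \cite[Th.~2.1]{bar12} can describe the peak at $\xi_j$ only when $p=p^*$. The examples of \cite{bar12} have $p=37$ and $p^*=5$.

For $p=p^*$ the variance above is the one given by first order perturbation theory, as in \cite{hs}. For $p>p^*$, small noise expansions of Hankel determinants are a standard tool in the study of Froissart doublets \cite{gp,fp}. The representation (\ref{exact}) allows us to pass to the limit in the density itself.

\section{The diffusion equation and the bounds on the kernel}

The condensed density satisfies an exact diffusion equation in the space of the data. We denote by $\nabla_a$ and $\Delta_a$ the real gradient and the Laplacian with respect to $a\in\C^n=\R^{2n}$.

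\begin{lemma}\label{heat}
For every $z$ the function $h(z;a,t)$ is smooth in $(a,t)$ and satisfies $\partial_th=\frac14\Delta_ah$. For $\tau\ge0$,
\begin{equation}\label{semi}
\E\,h(z;a+\sqrt\tau\,\bep,t)=h(z;a,t+\tau).
\end{equation}
\end{lemma}

The bound (\ref{crude}) grows with $|a|^2/t$ whether or not the density has high peaks. To compare the kernel with $\|h_s\|^2$ we first need a bound on the inverse of the pencil. It is a version of the rank two a priori estimate of Aizenman and Molchanov \cite{am}, and we include a proof for completeness.

\begin{lemma}\label{inv}
For all $s\in\C^n$, $\sigma>0$ and $z\in\C$,
$$\E\,|M(z,s+\sigma\bep)^{-1}|\le\frac{4n^{5/2}}{\sigma(1+|z|)} .$$
\end{lemma}

\begin{lemma}\label{key}
For all $s\in\C^n$, $\sigma>0$ and every regular pair $(z,d)$,
$$W(z,d)^{1/2}\le384\,n^{11/2}\,\sigma\,\|h_s\|\left(\frac{|d-s|}{\sigma}+2\sqrt n\right)^2 .$$
\end{lemma}

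The reason is that a disc of radius small compared with $1/(n\|h_s\|)$ is usually free of eigenvalues. On such a disc the inverse of the pencil is holomorphic, so Lemma \ref{inv} also controls its derivative. That derivative in turn controls $W$.

\begin{corollary}\label{major}
Let $K_n=(5n)^{13}$ and $\sigma^2/2\le t\le\sigma^2$. Put $\ba=s+\sqrt{\sigma^2-t}\,\bep'$ and $\bd=\ba+\sqrt t\,\bep$. Then
$$\E\|h(\cdot\,;\ba,t)\|^2\le K_n\|h_s\|^2,\qquad \E\|\Phi(\cdot\,,\bd;\ba,t)\|^2\le nK_n\|h_s\|^2 .$$
\end{corollary}

\section{The kernel estimator and its optimality}

Let $R\ge2$ and $\bs=R^{-1}\sum_r\bd^{(r)}$. By (\ref{semi}), $\E\,h(z;\bs,t)=h(z;s,t+\sigma^2/R)$. The bias therefore vanishes at the bandwidth
$$t_R=\sigma^2\left(1-\frac1R\right),$$
which does not depend on the signal. We define
$$\bk_R(z)=\frac1R\sum_{r=1}^R\Phi(z,\bd^{(r)};\bs,t_R),\qquad \bh_R(z)=h(z;\bs,t_R),$$
and we put
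$$\lambda_n=4\log K_n=52\log(5n),\qquad A(s)=\frac{\sigma^2}2\int_\C|\nabla_ah(z;s,\sigma^2)|^2dz .$$

\begin{theorem}\label{main}
Let $s\in\C^n$, $\sigma>0$ and $R\ge2$.
\begin{enumerate}
\item[(i)] For every $z$, $\E[\bk_R(z)\mid\bs]=\bh_R(z)$ and $\E\,\bk_R(z)=\E\,\bh_R(z)=h_s(z)$.
\item[(ii)] The errors satisfy
$$\MISE_s(\bk_R)\le\frac{(5n)^{14}}R\,\|h_s\|^2,\qquad \MISE_s(\bh_R)\le\big(e^{\lambda_n/R}-1\big)\|h_s\|^2 .$$
\item[(iii)] We have $A(s)\le\lambda_n\|h_s\|^2$ and, for $R\ge\lambda_n$,
$$0\le\MISE_s(\bh_R)-\frac{A(s)}R\le2\left(\frac{\lambda_n}R\right)^2\|h_s\|^2 .$$
\end{enumerate}
\end{theorem}

Nothing is assumed about the number of nodes, their separation or the signal-to-noise ratio. The estimator $\bh_R$ is a probability density. Since $\bs$ is complete and sufficient, $\bh_R$ has the least variance among unbiased estimators. The next theorem compares it with all estimators, that is, with all jointly measurable functions $\bT$ of $z$ and of the data. Let
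$$\mathcal M(n,R)=\inf_{\bT}\sup_{s\in\C^n}\frac{\MISE_s(\bT)}{\|h_s\|^2},\qquad
\Gamma_n=\sup_{s\in\C^n}\frac{A(s)}{\|h_s\|^2}.$$
Neither quantity depends on $\sigma$, because rescaling the data does not change the eigenvalues.

\begin{theorem}\label{lower}
Let $n\ge2$ be even and $\sigma>0$.
\begin{enumerate}
\item[(i)] For all $R\ge2$ we have $\mathcal M(n,R)\ge1/(12R)$. For $R\ge\lambda_n$ we have $\mathcal M(n,R)\le2\lambda_n/R$.
\item[(ii)] For every $s^0\in\C^n$ and $\delta>0$,
$$\liminf_{R\to\infty}\ \inf_{\bT}\sup_{|s-s^0|<\delta}R\,\MISE_s(\bT)\ge A(s^0).$$
\item[(iii)] The estimator $\bh_R$ is asymptotically minimax:
$$\lim_{R\to\infty}R\,\mathcal M(n,R)=\lim_{R\to\infty}R\sup_s\frac{\MISE_s(\bh_R)}{\|h_s\|^2}=\Gamma_n\in[1/12,\lambda_n].$$
\end{enumerate}
\end{theorem}

The vectors of the form (\ref{signal}) with $p^*=p$ make up an open set of full measure. The proof of the lower bounds uses only two points of this set and absolutely continuous priors. Hence the theorem remains true if $s$ is restricted to signals (\ref{signal}) of unknown order $p^*\le p$.

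\section{The algorithm}

Fix $z$ and a data vector $d$. Almost surely $M(z,d)$ is invertible. For $l=1,\dots,n$ compute
$$w_l=M(z,d)^{-1}v_l,\qquad \mu_l=n^{-1/2}(\omega_l-z)\,v_l^Tw_l .$$
By (\ref{rank1}), $\mu_l=P_l/P$. If $\mu_l\ne0$, then $d^{[l]}=d-e_l/\mu_l$ and $M(z,d^{[l]})w_l=0$. Lemma \ref{weight} gives
$$W(z,d^{[l]})=\frac{|\langle d^{[l]},w_l^2\rangle|^2}{|(x-z)w_l^2|^2}.$$
Thus $\bk_R(z)$ costs $O(Rn^3)$ operations. It requires no clustering of eigenvalues, no pilot estimate and no numerical solution of a PDE.

The estimator $\bh_R$ is a Gaussian integral. It can be approximated by averaging $\Phi(z,\bs+\sqrt{t_R}\,\bep;\bs,t_R)$ over $N$ simulated copies of $\bep$. By (\ref{exact}) and Corollary \ref{major} the result is still unbiased, and its error is at most
$$\MISE_s(\bh_R)+nK_n\|h_s\|^2/N .$$
The minimax constant is therefore attained whenever $N/R\to\infty$. The powers of $n$ in our bounds have not been optimized, and we report no numerical experiments.

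\section*{Appendix}

\subsection*{Proof of Lemma \ref{weight}}

The differential of the determinant at $M$ is $E\mapsto\mathrm{tr}(E\,\adj M)$. Suppose that $P(z,d)=0$ and that $\partial_zP$ or $\nabla_dP$ is nonzero. Then $\adj M\ne0$. Since $M$ is singular and symmetric, its null space is spanned by a unit vector $w$, and $\adj M=\kappa ww^T$ with $\kappa\ne0$. By (\ref{form}),
$$\partial_zP=-\kappa\,w^TU_0(d)w,\qquad \nabla_dP=\kappa\,(x-z)w^2\ne0 .$$
This proves the first statement and the formula for $W$.

Consider the rotated roots of unity $\omega'_l=e^{i(\arg z+\phi_l)}$, where $\phi_l=(2l-1)\pi/n$, $1\le l\le n$, and $\arg0=0$. We have
$$|\omega_l'-z|^2=(1-|z|)^2+4|z|\sin^2(\phi_l/2)\ge(1+|z|)^2\sin^2(\phi_l/2).$$
As $\sin(\phi_l/2)\ge\sin(\pi/2n)\ge1/n$, it follows that
\begin{equation}\label{grid}
|\omega'_l-z|\ge(1+|z|)/n .
\end{equation}
Polynomials of degree less than $n$ satisfy $|f|^2=n^{-1}\sum_l|f(\omega_l')|^2$. Hence, by the Cauchy--Schwarz inequality,
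$$|(x-z)w^2|^2\ge\frac{(1+|z|)^2}{n^2}\,\frac1n\sum_l|w(\omega'_l)|^4\ge\frac{(1+|z|)^2}{n^2}.$$
This gives the first inequality, and (\ref{form}) gives the second.

\subsection*{Proof of Lemma \ref{rep}}

The leading coefficient and the discriminant of $P(\cdot,d)$ are polynomials in $d$. They do not vanish at a signal (\ref{signal}) with $p^*=p$. Thus for almost every $d$ there are $p$ simple roots, and each of them forms a regular pair with $d$. At a regular pair the numbers $\chi_l=|P_l|^2/|\nabla_dP|^2$ add up to $1$. For $\bd=a+\sqrt t\,\bep$ and a Borel function $\varphi\ge0$ we therefore have
\begin{equation}\label{split}
\E\sum_{z:\,P(z,\bd)=0}\varphi(z)=\sum_{l=1}^n\E\sum_{z:\,P(z,\bd)=0,\ P_l(z,\bd)\ne0}\varphi(z)\chi_l(z,\bd).
\end{equation}

Fix $l$ and write $d=y+\gamma e_l$ with $y\perp e_l$. The quantities $P_l(z,d)$, $d^{[l]}$ and $\nu_l$ do not depend on $\gamma$. On $\Omega=\{z:P_l(z,y)\ne0\}$ the roots of $P(\cdot,d)$ are the solutions of $F(z)=\gamma$, where $F=-P(\cdot,y)/P_l(\cdot,y)$, and $d^{[l]}=y+F(z)e_l$. Differentiating $P(z,y+F(z)e_l)=0$ gives
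$$|F'(z)|^2\chi_l(z,d^{[l]})=W(z,d^{[l]}).$$
The real Jacobian of $F$ is $|F'|^2$, so the area formula yields
\begin{equation}\label{area}
\int_\C\frac{e^{-|\gamma-e_l^Ha|^2/t}}{\pi t}\sum_{z\in\Omega,\ F(z)=\gamma}\varphi(z)\chi_l(z,y+\gamma e_l)\,d\gamma
=\frac1{\pi t}\int_\Omega\varphi(z)W(z,d^{[l]})e^{-\nu_l/t}dz .
\end{equation}
The two components of $\bd$ are independent. Averaging (\ref{area}) over $y$ and inserting the result in (\ref{split}) shows that (\ref{exact}) satisfies (\ref{cond}). Its integral is $1$ because there are $p$ roots almost surely.

For $\varphi=1$ the left side of (\ref{area}) is at most $p$, since $F$ is rational of degree at most $p$. If $F$ is constant or $\Omega$ is empty, both sides vanish. This proves the first bound in (\ref{crude}). Finally,
\begin{equation}\label{dist}
|d^{[l]}-a|^2\le|d-a|^2+\nu_l ,
\end{equation}
so Lemma \ref{weight} gives $W(z,d^{[l]})\le2n^3(|a|^2+|d-a|^2+\nu_l)$. The second bound follows from $\nu e^{-\nu/t}\le t$ and $n/(\pi p)\le1$.

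\subsection*{Proof of Theorem \ref{small}}

The polynomials $\psi_i$ ($i\ne j$), followed by $(x-\xi_j)^k\psi_j$ ($0\le k\le m$), form a basis of the polynomials of degree less than $p$. Write the bilinear form (\ref{form}) in this basis, with $z=\xi_j+\sigma u$ and $d=s+\sigma y$. Since $\langle s,f\rangle=\sum_ic_if(\xi_i)$, the contribution of $s$ is diagonal. Its entries are $c_i(\xi_i-z)$ for $i\ne j$, then $-\sigma c_ju$, then $m$ zeros. After division of the last $m+1$ rows by $\sigma$, the matrix is a polynomial in $(\sigma,u,y)$ and is block triangular at $\sigma=0$. Hence
$$Q_\sigma(u,y):=\sigma^{-m-1}P(\xi_j+\sigma u,s+\sigma y)\ \longrightarrow\ Q_0(u,y)=\kappa\,\big(D_0(y)-c_juD_1(y)\big)$$
coefficient by coefficient, with a constant $\kappa\ne0$. Like $Q_\sigma$, the limit is affine in $y$ along each direction $e_l$.

For $\sigma\ge0$ let $\Psi_\sigma(u,y)$ be $p$ times the kernel (\ref{kernel}), formed with $Q_\sigma$ in place of $P$ and with $a=\theta$, $t=1$. For $\sigma>0$ the change of variables leaves $W$ and $\nu_l/t$ unchanged. Thus
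$$p\sigma^2h(\xi_j+\sigma u;s+\sigma\theta,\sigma^2)=\E\,\Psi_\sigma(u,\theta+\bep),$$
and (\ref{crude}) gives $\Psi_\sigma(u,y)\le C(1+|y|^2)$ for $0<\sigma\le1$, with $C$ independent of $u$ and $\sigma$.

The linear map $y\mapsto(\eta_0,\dots,\eta_{2m})$ is onto, because the polynomials which define it have distinct degrees, all less than $n$. So $D_0$ and $D_1$ are nonzero forms of degrees $m+1$ and $m$. For each $u$ it follows that $Q_0(u,y)\ne0$ for almost every $y$. Fix such a $y$ and an index $l$.

If the derivative of $Q_0$ along $e_l$ is nonzero at $(u,y)$, the $l$-th term of $\Psi_\sigma$ tends to that of $\Psi_0$ by continuity. Otherwise that term is absent from $\Psi_0$. In this case $|y^{[l]}|\to\infty$ along the values of $\sigma$ for which the term is present in $\Psi_\sigma$. The term then tends to zero, since its weight is at most $n^3|s+\sigma y^{[l]}|^2$ and its other factor is Gaussian. By dominated convergence the required limit exists and equals $f_j^\theta(u):=\E\Psi_0(u,\theta+\bep)$.

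For almost every $y$ the only root of $Q_0(\cdot,y)$ is $D_0/(c_jD_1)$. There $\nabla_yQ_0\ne0$, because $\partial Q_0/\partial\eta_0=\kappa D_1$. So (\ref{split}) and (\ref{area}) apply to $Q_0$ and show that $f_j^\theta$ is the density of $\bZ_j$.

If $m=0$, then $\bZ_j=\langle\theta+\bep,b_j\rangle$. Let $m\ge1$. Let $D_0'$ and $D_1'$ be obtained from $D_0$ and $D_1$ by deleting the last row and column, and let $D_2=\det(\eta_{i+k+1})_{i,k=0}^{m-1}$. The Desnanot--Jacobi identity $D_0D_1'=D_0'D_1-D_2^2$ gives
$$c_j\bZ_j=\frac{D_0'}{D_1'}-\frac{D_2^2}{D_1'D_1}.$$
The determinants $D_0',D_1',D_2$ do not involve $\eta_{2m}$ and are almost surely nonzero, while $D_1$ is affine in $\eta_{2m}$ with slope $D_1'$. Given $\eta_0,\dots,\eta_{2m-1}$, the variable $\bZ_j$ thus has a simple pole as a function of the nondegenerate Gaussian variable $\eta_{2m}$. Hence $X^2$ times the conditional probability of $|\bZ_j|>X$ has a positive limit. Fatou's lemma completes the proof.

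\subsection*{Proof of Lemma \ref{heat}}

Let $N_t(y)=(\pi t)^{-n}e^{-|y|^2/t}$. The $l$-th term of (\ref{kernel}) depends only on the projection $y$ of $d$ on $e_l^\perp$. The Gaussian density of this projection, multiplied by $(\pi t)^{-1}e^{-\nu_l/t}$, is $N_t(y^{[l]}-a)$. Therefore
$$h(z;a,t)=\frac1p\sum_l\int_{\{y\perp e_l:\ P_l(z,y)\ne0\}}W(z,y^{[l]})\,N_t(y^{[l]}-a)\,dy .$$
This is the convolution of $N_t$ with a positive measure which depends only on $z$. It is finite for all $a$ and $t$ by Lemma \ref{rep}, so it can be differentiated under the integral. The claims follow from $\partial_tN_t=\frac14\Delta N_t$ and $N_t*N_\tau=N_{t+\tau}$.

\subsection*{Proof of Lemma \ref{inv}}

In this proof $e_l$ and $v_l$ are formed with the points $\omega_l'$ of (\ref{grid}). The $e_l$ are still orthonormal and (\ref{rank1}) still holds. Hence
$$M:=M(z,s+\sigma\bep)=\sum_l\beta_lv_lv_l^T,$$
where the $\beta_l$ are independent circular Gaussian variables, in general not centered, with standard deviation at least $\tau=\sigma(1+|z|)n^{-3/2}$. The determinant $D$ of $M$ is affine in each $\beta_l$. It is a nonzero polynomial, because any $p$ of the $v_l$ are independent. Put $g_{kl}=v_k^TM^{-1}v_l=g_{lk}$ and $\partial_k=\partial/\partial\beta_k$. Then
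$$\frac{\partial_kD}D=g_{kk},\qquad\frac{\partial_k\partial_lD}D=g_{kk}g_{ll}-g_{kl}^2 .$$

By symmetric rearrangement, $\E|\beta_k-b|^{-1}\le\sqrt\pi/\tau$ for every $b\in\C$. As a function of $\beta_k$, the ratio $\partial_kD/D$ is zero or has the form $1/(\beta_k-b)$. So the expectation of $|g_{kk}|$, given the other variables, is at most $\sqrt\pi/\tau$. If $k\ne l$ and $\partial_kD\not\equiv0$, write
$$\frac{\partial_k\partial_lD}D=\frac{\partial_kD}D\cdot\frac{\partial_l\partial_kD}{\partial_kD}.$$
The second factor does not involve $\beta_k$. Integrating first in $\beta_k$ and then in $\beta_l$ gives $\E|\partial_k\partial_lD/D|\le\pi/\tau^2$, a bound which is trivial if $\partial_kD\equiv0$. Since
$$|g_{kl}|\le\tfrac12\big(|g_{kk}|+|g_{ll}|\big)+|\partial_k\partial_lD/D|^{1/2},$$
we get $\E|g_{kl}|\le2\sqrt\pi/\tau$ for all $k,l$.

The matrix $V=[v_1,\dots,v_n]$ satisfies $VV^H=nI_p$. Hence $M^{-1}=n^{-2}\,\overline V(g_{kl})V^H$ and $|M^{-1}|\le n^{-1}\sum_{k,l}|g_{kl}|$. Therefore $\E|M^{-1}|\le2\sqrt\pi\,n/\tau\le4n/\tau$.

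\subsection*{Proof of Lemma \ref{key}}

Put $\delta=1/(4n\|h_s\|)$ and $\rho=\max(\delta,1+|z|)$. Let $B$ be the open disc with center $z$ and radius $\delta$. For $d'\in\C^n$ let
$$J(d')=\frac1{\pi\delta^2}\int_B|M(\zeta,d')^{-1}|\,d\zeta .$$
The mean of $(1+|\zeta|)^{-1}$ over $B$ is at most $4/\rho$. Indeed it is always at most $2/\delta$, by rearrangement, which suffices if $2\delta\ge1+|z|$. In the other case $1+|\zeta|\ge\rho/2$ on $B$. By Lemma \ref{inv},
$$\E J(s+\sigma\bep)\le16\,n^{5/2}/(\sigma\rho).$$
The probability that $P(\cdot,s+\sigma\bep)$ has a root in $B$ is at most
$$p\int_Bh_s\le p\sqrt\pi\,\delta\,\|h_s\|=\sqrt\pi/8<1/4 .$$
By Markov's inequality, each of $J(s+\sigma\bep)$ and $|\bep|^2$ exceeds four times its mean with probability at most $1/4$. So there exists $d'$ such that $P(\cdot,d')$ has no root in $B$ and
\begin{equation}\label{good}
J:=J(d')\le\frac{64\,n^{5/2}}{\sigma\rho},\qquad|d'-s|\le2\sigma\sqrt n .
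\end{equation}

The symmetric matrix $G(\zeta)=M(\zeta,d')^{-1}$ is holomorphic and integrable on $B$. Therefore
$$G(z)=\frac1{\pi\delta^2}\int_BG(\zeta)\,d\zeta,\qquad G'(z)=\frac2{\pi\delta^4}\int_B\overline{(\zeta-z)}\,G(\zeta)\,d\zeta ,$$
which gives $|G(z)|\le J$ and $|G'(z)|\le2J/\delta$. Also $G'=G\,U_0(d')\,G$.

Let $w$ be a unit null vector of $M(z,d)$, and let $y=M(z,d')w=M(z,d'-d)w$. Then $w=G(z)y$, and $|y|\le\sqrt p\,(1+|z|)|d-d'|$ by (\ref{form}). Splitting $U_0(d)=U_0(d')+U_0(d-d')$ we obtain
$$w^TU_0(d)w=y^TG'(z)\,y+w^TU_0(d-d')\,G(z)\,y .$$
Consequently
$$|w^TU_0(d)w|\le pJ(1+|z|)\,|d-d'|^2\left(\frac{2(1+|z|)}\delta+1\right)\le\frac{3pJ\rho}{\delta}\,(1+|z|)\,|d-d'|^2 .$$
By Lemma \ref{weight} and (\ref{good}),
$$W(z,d)^{1/2}\le n\cdot\frac{3n}2\cdot\frac{64\,n^{5/2}}\sigma\cdot4n\|h_s\|\cdot|d-d'|^2=\frac{384\,n^{11/2}\|h_s\|}\sigma\,|d-d'|^2 .$$
It remains to use $|d-d'|\le|d-s|+2\sigma\sqrt n$.

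\subsection*{Proof of Corollary \ref{major}}

By (\ref{dist}) and $t\le\sigma^2$,
$$|d^{[l]}-s|/\sigma\le(|d-a|+|a-s|)/\sigma+\sqrt{\nu_l/t}.$$
For $X,v\ge0$ we have $(X+\sqrt v)^4e^{-v}\le(X+1)^4$, because $\sqrt v\,e^{-v/4}\le1$. Moreover $384^2\,n\sigma^2/(\pi pt)\le384^2\cdot4/\pi<2\cdot10^5$. Inserting Lemma \ref{key} in (\ref{kernel}) therefore gives, for all $z$,
$$\Phi(z,d;a,t)\le Y(d,a):=2\cdot10^5\,n^{11}\|h_s\|^2\left(\frac{|d-a|+|a-s|}\sigma+3\sqrt n\right)^4 .$$
Now $\E|\bep|^4=n(n+1)\le(2n)^2$ and $\sqrt t+\sqrt{\sigma^2-t}\le\sqrt2\,\sigma$. By Minkowski's inequality the last bracket, evaluated at $(\bd,\ba)$, has $L^4$ norm at most $5\sqrt n$. Hence
$$\E Y(\bd,\ba)\le1.25\cdot10^8\,n^{13}\|h_s\|^2\le K_n\|h_s\|^2 .$$
The function $h(\cdot\,;\ba,t)$ has integral $1$ and is bounded by $\E[Y\mid\ba]$. The function $\Phi(\cdot\,,\bd;\ba,t)$ has integral at most $n$ and is bounded by $Y$. Both claims follow.

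\subsection*{Proof of Theorem \ref{main}}

The residuals $\bd^{(r)}-\bs$ are jointly independent of $\bs$, and each has the law of $\sqrt{t_R}\,\bep$. The mean $\bs$ has the law of $s+\sigma\bep/\sqrt R$. So (i) follows from (\ref{exact}) and (\ref{semi}).

Denote by $|\cdot|_q$ the $L^q$ norm with respect to the law of $\bep$. Let
$$T_\rho f(y)=\E f\big(\rho y+\sqrt{1-\rho^2}\,\bep\big),\qquad -1\le\rho\le1,$$
be the Ornstein--Uhlenbeck operator on $\R^{2n}$. It multiplies the Hermite component $f^{(k)}$ of degree $k$ by $\rho^k$. Nelson's inequality \cite{nel} states that $|T_\rho f|_2\le|f|_{1+\rho^2}$ for $0\le\rho\le1$. We combine it with interpolation, in the way familiar from \cite{kkl}.

For each $z$ put $f_z(y)=h(z;s+\sigma y/\sqrt2,\sigma^2/2)\ge0$. This function is square integrable by Lemma \ref{rep}. By (\ref{semi}), $|f_z|_1=h_s(z)$ and
$$T_{\sqrt{2\tau}}f_z(y)=h\big(z;s+\sigma\sqrt\tau\,y,\ \sigma^2(1-\tau)\big),\qquad0\le\tau\le1/2 .$$
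Define
$$S(\tau)=\int_\C|T_{\sqrt{2\tau}}f_z|_2^2\,dz=\sum_{k\ge0}A_k\tau^k,\qquad A_k=2^k\int_\C|f_z^{(k)}|_2^2\,dz\ge0 .$$
Then $A_0=\|h_s\|^2$ and $S(1/R)=\E\|\bh_R\|^2$. By (i),
\begin{equation}\label{series}
\MISE_s(\bh_R)=S(1/R)-A_0=\sum_{k\ge1}A_kR^{-k}.
\end{equation}
The real coordinates of $\bep$ have variance $1/2$. Hence $|f_z^{(1)}|_2^2$ is half the squared norm of the gradient at $y=0$ of $\E f_z(y+\bep)=h(z;s+\sigma y/\sqrt2,\sigma^2)$. This gives $A_1=A(s)$.

Let $\alpha=4\tau/(1+2\tau)\in[0,1]$, so that $1/(1+2\tau)=(1-\alpha)+\alpha/2$. The inequalities of Nelson and H\"older give
$$|T_{\sqrt{2\tau}}f_z|_2\le|f_z|_{1+2\tau}\le h_s(z)^{1-\alpha}\,|f_z|_2^{\alpha}.$$
We square, integrate in $z$ and apply H\"older's inequality again. Corollary \ref{major} with $t=\sigma^2/2$ says that $S(1/2)\le K_nA_0$. Thus
\begin{equation}\label{hyper}
S(\tau)\le A_0^{1-\alpha}S(1/2)^\alpha\le K_n^\alpha A_0\le e^{\lambda_n\tau}A_0 .
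\end{equation}
Taking $\tau=1/R$ proves the second bound in (ii). Letting $\tau\downarrow0$ gives $A_1\le\lambda_nA_0$. Taking $\tau=1/\lambda_n$ gives $\sum_{k\ge1}A_k\lambda_n^{-k}\le(e-1)A_0$. So for $R\ge\lambda_n$,
$$0\le\sum_{k\ge2}A_kR^{-k}\le(\lambda_n/R)^2(e-1)A_0 ,$$
which proves (iii).

It remains to bound the error of $\bk_R$. Two distinct residuals, divided by $\sqrt{t_R}$, are copies of $\bep$ with correlation $\rho=-1/(R-1)$. The covariance of the values of a square integrable function $f$ at these two vectors is $\sum_{k\ge1}\rho^k|f^{(k)}|_2^2\le|f|_2^2/(R-1)$. Hence
$$\mathrm{Var}\big(\bk_R(z)\mid\bs\big)\le\frac2R\,\E\big[\Phi(z,\bd^{(1)};\bs,t_R)^2\mid\bs\big].$$
By (i) and Corollary \ref{major} with $t=t_R$,
$$\MISE_s(\bk_R)\le\MISE_s(\bh_R)+2nK_nA_0/R .$$
By (\ref{series}), (\ref{hyper}) and the convexity bound $K_n^\alpha-1\le\alpha K_n$, the first term is at most $4K_nA_0/R$. Finally $(4+2n)K_n\le(5n)^{14}$.

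\subsection*{Proof of Theorem \ref{lower}}

(i) The upper bound follows from Theorem \ref{main}(ii), since $e^v-1\le2v$ on $[0,1]$. For the lower bound we use Le Cam's two point method. As $\mathcal M(n,R)$ does not depend on $\sigma$, we may take $\sigma$ as small as we wish.

Take a signal (\ref{signal}) with $p^*=p$. The Gaussian densities of Theorem \ref{small} satisfy $\|f_j^\theta\|^2=1/(2\pi|b_j|^2)$ for all $\theta$. Choose $|c_1|$ so large that $\|f_1^0\|^2\ge0.99\sum_j\|f_j^0\|^2$. For fixed $\theta$ we claim that
\begin{equation}\label{norm}
\lim_{\sigma\downarrow0}p^2\sigma^2\|h_{s+\sigma\theta}\|^2=\sum_j\|f_j^0\|^2 .
\end{equation}
On the discs $|z-\xi_j|<X\sigma$ we can pass to the limit by bounded convergence. Outside these discs $\sigma^2h_{s+\sigma\theta}$ is uniformly bounded, by Lemma \ref{rep}, and the mass of $h_{s+\sigma\theta}$ tends to $p^{-1}\sum_j\Prob(|\bZ_j|\ge X)$. Letting $X\to\infty$ proves (\ref{norm}).

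Now take $\theta=\overline{b_1}/(|b_1|\sqrt R)$ and $s'=s+\sigma\theta$. The means of $f_1^0$ and $f_1^\theta$ differ by $|b_1|/\sqrt R$. By Fatou's lemma,
$$\liminf_{\sigma\downarrow0}p^2\sigma^2\|h_s-h_{s'}\|^2\ge\|f_1^0-f_1^\theta\|^2=2\big(1-e^{-1/(2R)}\big)\|f_1^0\|^2\ge\frac{0.78}R\,\|f_1^0\|^2 .$$
For small $\sigma$ we thus have $\|h_s-h_{s'}\|^2\ge0.75\,R^{-1}\max(\|h_s\|^2,\|h_{s'}\|^2)$.

Under $s$ and $s'$ the whole sample is Gaussian, with real coordinates of variance $\sigma^2/2$ and with means at distance $\sqrt R\,|s-s'|=\sigma$. The minimum of the two densities has integral $\mathrm{erfc}(1/2)>0.47$. Since $\|\bT-h_s\|^2+\|\bT-h_{s'}\|^2\ge\frac12\|h_s-h_{s'}\|^2$, one of the two errors is at least $\frac{0.47}4\|h_s-h_{s'}\|^2$. The bound follows from $0.47\cdot0.75/4>1/12$.

(ii) Let $q$ be a smooth probability density with compact support in $|s-s^0|<\delta$ and with $I(q)=\int|\nabla q|^2/q<\infty$. The Fisher information of the sample in any unit direction $u\in\R^{2n}$ is $2R/\sigma^2$. For each $z$ the function $s\mapsto h_s(z)$ is smooth, and the van Trees inequality \cite{gl} reads
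$$\int\E_s\big(\bT(z)-h_s(z)\big)^2q(s)\,ds\ge\frac{\big(\int u\cdot\nabla_ah(z;s,\sigma^2)\,q(s)\,ds\big)^2}{2R/\sigma^2+I(q)} .$$
We choose the best $u$ for each $z$ and integrate in $z$. The lower limit in (ii) is then at least
$$\frac{\sigma^2}2\int_\C\Big|\int\nabla_ah(z;s,\sigma^2)\,q(s)\,ds\Big|^2dz .$$
Let the support of $q$ shrink to $s^0$. The inner integral tends to $\nabla_ah(z;s^0,\sigma^2)$ for every $z$, and Fatou's lemma gives the bound $A(s^0)$.

(iii) By (\ref{cond}), the $L^1$ distance between $h_s$ and $h_{s'}$ is at most the $L^1$ distance between the Gaussian densities of the corresponding data. Moreover $h_s$ is bounded, locally uniformly in $s$. Hence $\|h_s\|$ is continuous in $s$. Letting $\delta\downarrow0$ in (ii) gives $\liminf_RR\,\mathcal M(n,R)\ge A(s^0)/\|h_{s^0}\|^2$ for every $s^0$, so this lower limit is at least $\Gamma_n$. On the other hand, Theorem \ref{main}(iii) gives, for $R\ge\lambda_n$,
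$$R\,\mathcal M(n,R)\le R\sup_s\frac{\MISE_s(\bh_R)}{\|h_s\|^2}\le\Gamma_n+\frac{2\lambda_n^2}R .$$
Both limits therefore equal $\Gamma_n$. The bounds on $\Gamma_n$ follow from (i) and from $A(s)\le\lambda_n\|h_s\|^2$.

\end{document}
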